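# Sharp Worst-Case Limits of Top-k Sparsification via a Shared Orthogonal Mapping in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2024) reduce uplink traffic in federated learning (FL) by applying one shared two-sided rotation $G\mapsto Q^\top GP$ to every client's update before Top-$k$ sparsification. We determine how far this idea can be taken in the worst case. We let the server choose the mapping with full knowledge of the $N$ updates, and we measure the fraction of their total energy that survives. For rank-$b$ updates to an $n\times m$ layer with $n\le m\le n^3$, we find the best guaranteed fraction up to absolute constants, for all $N$, $b$ and $k$. When $n\ge Nb$, the answer has up to five regimes. For $b=k=1$ it is of order $(\log N/N)^{3/4}$, whereas the covariance eigenbasis of Kim et al. guarantees only order $N^{-2}$. For arbitrary orthogonal mappings of $\mathbb R^d$ with $k\le N\le d$, the answer is of order $\sqrt{(k/N)\log(eN/k)}$. We also show that the resulting inverse-square cost in the error-feedback buffer persists even if the mapping is rebuilt every round.

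## 1. Introduction

Uploading model updates is a major cost in FL. A common remedy is Top-$k$ sparsification, in which each client sends its $k$ largest coordinates and stores the rest for later rounds (Stich et al., 2018). Its analysis is governed by the fraction $\rho$ of the energy that compression retains.

Kim et al. (2024) increase $\rho$ by changing coordinates. Their server computes eigenbases $P$ and $Q$ of the activation and output-gradient covariances, and each client sparsifies $Q^\top G_iP$ in place of its update $G_i$. Their convergence bound depends on the mapping only through the constant $C_1=3/4+8(1-\rho)/\rho^2$.

**Motivation.** Over all vectors of $\mathbb R^d$, Top-$k$ guarantees $\rho=k/d$ in every orthonormal basis. For a single known vector, a suitable basis gives $\rho=1$. FL lies between these extremes, because one mapping must serve $N$ different updates. This suggests the following question:

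*How much energy can the best shared mapping guarantee to $N$ clients, and how far is the covariance eigenbasis from that limit?*

**Goal & Overview.** We allow the server to see all updates before it chooses the mapping. Our impossibility results therefore hold for any amount of public data and any refresh schedule. We match them with a construction that uses the same information. The construction certifies that the limits are sharp, but it is not a communication protocol.

**Main Contribution.** For layers with $n\le m\le n^3$, Theorem 4.2 determines the optimal guarantee of two-sided mappings up to absolute constants, including all logarithms. Theorem 4.5 does the same for arbitrary orthogonal mappings. For rank-one updates, $k=1$ and $n\ge N\ge2$, the results read as follows.

| Shared mapping | Order of the worst-case retained fraction |
|---|---|
| Eigenbasis of the exact covariances | $N^{-2}$ |
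| Best two-sided mapping | $(\log N/N)^{3/4}$ |
| Best orthogonal mapping | $(\log N/N)^{1/2}$ |

Theorem 4.6 turns these limits into lower bounds on the error-feedback buffer under arbitrary sequences of mappings.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\Pi_U$ for the orthogonal projection onto $U$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 2.1. Federated Updates and Mappings

For one layer, the updates form a tuple $G=(G_1,\dots,G_N)$ of $n\times m$ matrices with $n\le m$. Its energy is $\|G\|^2=\sum_i\|G_i\|^2$. A sum of $b$ outer products of output gradients and activations has rank at most $b$. We take $b\le n$, so $b=n$ imposes no restriction.

A mapping $\varphi$ acts on every $G_i$ in the same way. We consider the class of *two-sided* mappings $G_i\mapsto Q^\top G_iP$ with $Q\in O(n)$ and $P\in O(m)$, and the class of *all* orthogonal mappings of $\mathbb R^d$, where $d=nm$.

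### 2.2. Gradient Compression

Let $\tau_k(G_i)$ be the sum of the $k$ largest squared entries of $G_i$, or of all of them if there are fewer than $k$. Put $\tau_k(G)=\sum_i\tau_k(G_i)$. Then $\sqrt{\tau_k}$ is a norm bounded by $\|\cdot\|$.

**Definition 2.1** (Optimal retained fraction)**.** For a class $\mathcal M$ of mappings and $G\ne0$, let
$$\rho_{\mathcal M}(G)=\max_{\varphi\in\mathcal M}\frac{\tau_k(\varphi G)}{\|G\|^2}.$$
For two-sided mappings, $\rho_{\rm two}$ is the infimum of this quantity over tuples of matrices of rank at most $b$. For all orthogonal mappings, $\rho_{\rm all}$ is its infimum over all tuples.

If every client retains a fraction $\rho$, then so does the tuple. Our impossibility results thus also apply to per-client guarantees. They cover the $k$-Sparse-Binary compressor too: it replaces the kept magnitudes by their mean, so its error is at least that of Top-$k$.

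Throughout, let
$$h(x)=x\log(e/x)\ \ (0<x\le1),\qquad h(0)=0,\qquad h(x)=1\ \ (x>1).$$
This function is concave and nondecreasing.

## 3. Proposed Method

### 3.1. Normalization

Scale $G$ so that $\|G\|^2=N$. Replace each nonzero $G_i$ by $t_i=\lceil\|G_i\|^2\rceil$ copies of $G_i/\sqrt{t_i}$, which we call *pieces* and still denote by $G_i$. This leaves $\tau_k(\varphi G)$ unchanged for every $\varphi$. There are at most $2N$ pieces, each of norm at most one.

The greedy stages below give every piece a quota. A piece is *exhausted* once it has been picked that many times in the current run. A valid pick always exists because of the following counting fact.

> (C) If at most $2N$ numbers in $[0,1]$ have sum at least $N/8$, then at least $N/16$ of them are at least $1/32$.

### 3.2. Mapping Construction

Each stage produces candidate mappings, with partial bases completed arbitrarily. The server selects the candidate with the largest expected retained energy.

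**Stage 1: two-sided peeling.** Start from $U=V=\{0\}$, use quota $k$, and write $R_i=\Pi_{U^\perp}G_i\Pi_{V^\perp}$. Stop if $\sum_i\|R_i\|^2<N/2$ or if at least $N/16$ pieces are exhausted. Otherwise, pick the non-exhausted piece with the largest $\|R_i\|_{\rm op}$, and append the top left and right singular vectors of $R_i$ to the bases of $U$ and $V$.

The final bases give the first candidate. If $t\le n$ steps were taken, put $r=\max(t,b)$. Transpose all pieces and exchange $U$ and $V$ if necessary, so that $\sum_i\|\Pi_UG_i\|^2\ge\sum_i\|G_i\Pi_V\|^2$. Enlarge $U$ to dimension $r$, fix an orthonormal basis of it, and let $m'$ be the current number of columns.

**Stage 2: one-sided peeling.** Run this stage and the next separately for each integer $s\in[r,\min(m',Nk)]$. Put $\kappa=k\min(1,N/s)$, reset $V=\{0\}$, and write $R_i=\Pi_UG_i\Pi_{V^\perp}$. Stop if $\sum_i\|R_i\|^2<N/8$, if $s$ steps have been taken, or if at least $N/16$ pieces are exhausted. Otherwise, pick a non-exhausted piece with $\|R_i\|^2\ge1/32$ and append one vector to the basis of $V$:

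- If $h(\kappa/r)\ge b/r$, append the top right singular vector of $R_i$. The quota is $\lfloor k/\lceil\kappa\rceil\rfloor$, and the candidate uses a Haar-random basis of $U$.
- If $h(\kappa/r)<b/r$, append the normalized longest row of $R_i$, with rows taken in the fixed basis of $U$. The quota is $k$, and the candidate uses that fixed basis.

**Stage 3: random rotation.** Enlarge $V$ to dimension $s$ and $U$ to dimension $r'=\max(r,\lceil s^{1/3}\rceil)$, which is possible when $m\le n^3$. The candidate uses independent Haar-random bases of $U$ and $V$.

**Remark (Why this works).** A long peeling stage collects many large coordinates. A short one shows that a constant share of the energy lies in a small block, where a random basis is effective.

## 4. Compressibility Analysis

**Assumption 4.1.** The layer satisfies $1\le b\le n\le m\le n^3$.

Call a pair of integers $(r,s)$ *admissible* if $b\le r\le n$ and $r\le s\le m$. Define
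$$\omega(\theta)=h(\theta)+\frac{h(\sqrt\theta)^2}{b},\qquad \lambda(r,s)=\frac br+h\Big(\frac{k\min(1,N/s)}{r}\Big),$$
$$\Phi(r,s)=\omega\Big(\frac k{rs}\Big)+\frac{r+s\lambda(r,s)}{Nb}.$$
For random updates confined to an $r\times s$ block, the first term of $\Phi$ describes what a random basis retains. The terms $r$ and $s\lambda$ describe the gains from adapting $Q$ and $P$ to the clients.

**Theorem 4.2.** *Under Assumption 4.1, for all $N,k\ge1$,*
$$\rho_{\rm two}\asymp\Psi:=\min\Big\{1,\ \frac kb,\ \min_{(r,s)\ {\rm admissible}}\Phi(r,s)\Big\}.$$
*On every tuple of rank at most $b$, the construction of Section 3 retains an expected fraction $\gtrsim\Psi$.*

All proofs are in the Appendix. For wide layers the formula becomes a phase diagram.

**Corollary 4.3.** *Under Assumption 4.1, let $n\ge Nb$ and $k\le(Nb)^2$. Then $\Psi_0\lesssim\rho_{\rm two}\lesssim\Psi_0\log^2(2Nb)$, where $\Psi_0$ is given below. Some ranges may be empty.*

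| Budget | $\Psi_0$ |
|---|---|
| $k\le b/N$ | $k/b$ |
| $b/N\le k\le b^2/N$ | $1/N$ |
| $b^2/N\le k\le b$ | $\big(k/(N^3b^2)\big)^{1/4}$ |
| $b\le k\le\sqrt{Nb}$ | $k^{1/2}/(Nb)^{3/4}$ |
| $k\ge\max(\sqrt{Nb},\,b^2/N)$ | $\big(k/(Nb)^2\big)^{1/3}$ |

At the two extremes of rank, the logarithms also take a simple form.

**Corollary 4.4.** *Under Assumption 4.1:*

1. *If $b=k=1$ and $n\ge N$, then $\rho_{\rm two}\asymp(\log(2N)/N)^{3/4}$.*
2. *If $b=n=m$, then $\rho_{\rm two}\asymp h(k/n^2)+\min(k/n,1/N)$.*

Dropping the two-sided structure gives a square-root law.

**Theorem 4.5.** *For all $N,d,k\ge1$,*
$$\rho_{\rm all}\asymp h(k/d)+\sqrt{h(k/N)}.$$

We next turn to error feedback with a compressor $\mathcal C$ and time-varying mappings $\varphi_t$. In the original coordinates, $e^0=0$ and
$$c_i^t=\varphi_t^{-1}\mathcal C\big(\varphi_t(G_i^t+e_i^t)\big),\qquad e^{t+1}=e^t+G^t-c^t.$$

**Theorem 4.6.** *Let $\mathcal C$ be Top-$k$ or $k$-Sparse-Binary, let $G^t=G\neq0$ for all $t$, and put $\rho=\rho_{\mathcal M}(G)$. Every sequence $\varphi_t\in\mathcal M$ satisfies*
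$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|e^t\|^2\ge\Big(\frac{1-\rho}{2\rho}\Big)^2\|G\|^2 .$$
*Conversely, suppose that $\rho_{\mathcal M}\ge\rho_*$ on all nonzero tuples. Then Top-$k$ with the best mapping in each round gives $\|e^t\|\le(2/\rho_*)\sup_j\|G^j\|$ for every stream.*

For example, take $d\ge N$ and $k\le cN$ with a small absolute constant $c$. The optimal worst-case buffer energy, relative to the update energy and over all sequences of orthogonal mappings, is then of order $N/(k\log(eN/k))$. The factor $\rho^{-2}$ in $C_1$ comes from a bound on this same buffer (Kim et al., 2024, Lemma A.6). Theorem 4.6 concerns the buffer only and is not a lower bound on the final gradient norm.

## 5. Related Works

**Compression in a shared basis.** The mapping of Kim et al. (2024) is the Kronecker-factored eigenbasis used for preconditioning by George et al. (2018). Qian et al. (2022) change basis to compress Hessians, and Edin et al. (2026) discuss the cost of transmitting and reusing bases. We know of no earlier sharp bound on the best shared Top-$k$ basis as a function of the number of clients.

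**Optimal bases for nonlinear approximation.** Mallat & Zeitouni (2011) conjectured that the covariance eigenbasis is optimal for Top-$k$ approximation of Gaussian vectors. Litvak & Tikhomirov (2018) proved this up to a constant factor in the error, and Gao et al. (2026) up to a factor $1+O(k^{-1/2})$ in the retained energy. These results compare bases for a Gaussian law. We treat arbitrary finite families, where the eigenbasis can lose a polynomial factor. Lower bounds valid for every orthonormal system go back to Kashin (1985). Designolle et al. (2021) optimize one basis for a finite set of quantum states under a different objective, with exact results mainly in dimension two.

**Proof techniques.** The peeling stages use an energy-increment argument in the spirit of Frieze & Kannan (1999). Lemma A.1 is a standard net argument. Lemma A.2 uses the auxiliary sequence of the Kaczmarz method (Kwapień & Mycielski, 2001) with the sampling rule of Strohmer & Vershynin (2009). Its message, that extra dimensions help by only a constant factor, parallels a result of Kotowski & Oszmaniec (2025) on simulating general quantum measurements by projective ones.

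## 6. Comparisons

### 6.1. The Covariance Eigenbasis

We give the mapping of Kim et al. (2024) the clients' own samples as its public data.

**Proposition 6.1.** *Let $n\ge Nb$ and $k\le(Nb)^2$. Let $G_i=Z_iA_i^\top$, where $Z_i$ and $A_i$ have $b$ columns, and let $Q$ and $P$ be eigenbases of $\sum_iZ_iZ_i^\top$ and $\sum_iA_iA_i^\top$. The worst-case retained fraction lies between $k/(Nb)^2$ and $8k/(Nb)^2$.*

In the last regime of Corollary 4.3, a better two-sided mapping can therefore improve this guarantee to its cube root and, up to logarithms, no further.

### 6.2. Further Studies

**Hard instances can be lopsided.** For $b=k=1$, square blocks give $\Phi(r,r)\ge r^{-2}+r/N\gtrsim N^{-2/3}$. Our instance with exponent $3/4$ occupies a block of roughly $N^{1/4}\times N^{1/2}$ coordinates, even when the layer is square.

**Partial knowledge.** Suppose the server builds $\varphi$ from the mean updates $\mathbb EG$ only. Convexity gives $\mathbb E\,\tau_k(\varphi G)\ge\tau_k(\varphi\,\mathbb EG)$. If the means have rank at most $b$, the guarantee is thus reduced by at most the factor $\|\mathbb EG\|^2/\mathbb E\|G\|^2$.

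## 7. Conclusion

We determined the worst-case value of a shared mapping for Top-$k$ up to absolute constants, for all orthogonal mappings and, when $n\le m\le n^3$, for two-sided ones. These limits are compatible with the empirical gains of Kim et al. (2024): any gain beyond them must come from structure other than low rank and a small number of clients. We do not determine the sharp constants, which matter when $\rho$ is close to one.

## A. Appendix

### A.1. Intermediate Lemmas

We use the following standard facts (see Davidson & Szarek, 2001, and Vershynin, 2018, for the Gaussian tools).

- **(F1)** If $u$ is uniform on the unit sphere of $\mathbb R^r$, then $\mathbb E\,\tau_k(u)\asymp h(k/r)$ and $\mathbb Eu_1^{2\nu}\le(2\nu/r)^\nu$ for integers $\nu\ge1$. These are the usual Gaussian order-statistic and moment estimates, transferred by the independence of norm and direction.
- **(F2)** If $M$ functions of a standard Gaussian vector are $L$-Lipschitz and have a common mean $a$, their maximum has mean at most $a+L\sqrt{2\log M}$.
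- **(F3)** A $j\times b$ standard Gaussian matrix has operator norm above $\sqrt j+\sqrt b+t$ with probability at most $e^{-t^2/2}$.
- **(F4)** Every square matrix of operator norm at most one is a convex combination of orthogonal matrices.

For $b\le r$, a *clipped Gaussian* $X\in\mathbb R^{r\times b}$ is obtained from a matrix $\tilde X$ with independent $\mathcal N(0,1/r)$ entries by replacing each singular value $\sigma$ with $\min(\sigma,1)$. Clipping is the projection onto the operator-norm unit ball, so it is 1-Lipschitz. It commutes with left and right rotations, and $X=\tilde XT$ with $\|T\|_{\rm op}\le1$.

For $W=\tilde X^\top\tilde X$, we have $\mathbb E\operatorname{tr}W=b$ and $\mathbb E\operatorname{tr}W^2=b(r+b+1)/r\le3b$. Since $\min(x,1)\ge x-x^2/4$, rotation invariance gives
$$\mathbb E X^\top X\succeq I_b/4. \tag{1}$$

**Lemma A.1.** *Let $X=(X_1,\dots,X_N)$ consist of independent clipped Gaussians in $\mathbb R^{r\times b}$. Let $f$ be a seminorm on such tuples with $f\le L\|\cdot\|$. Then*
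$$\mathbb E\max_{Q\in O(r)}f(Q^\top X)\le2\,\mathbb Ef(X)+4L\sqrt r.$$

*Proof.* Let $\Gamma$ be the maximum. By (F4), $f(B^\top X)\le\|B\|_{\rm op}\Gamma$ for every $r\times r$ matrix $B$. Hence $\Gamma$ is at most twice the maximum over a $1/2$-net of $O(r)$ in operator norm. By the volume bound, there is such a net with at most $5^{r^2}$ points. Each $f(Q^\top X)$ has the law of $f(X)$ and is $L/\sqrt r$-Lipschitz in the underlying standard Gaussians. Now apply (F2). ∎

Our hard instances occupy a small block, while the server may rotate the whole layer. The next lemma shows that this freedom is worth only a constant factor.

**Lemma A.2.** *Let $G$ be a tuple of matrices with $r$ rows, and let $\bar G$ be obtained by appending $n-r$ zero rows. Then*
$$\max_{Q\in O(n)}\tau_k(Q^\top\bar G)\le\frac52\max_{Q\in O(r)}\tau_k(Q^\top G).$$

*Proof.* Fix $Q\in O(n)$, and let $q_\alpha\in\mathbb R^r$ consist of the first $r$ entries of its column $\alpha$. Then $\sum_\alpha q_\alpha q_\alpha^\top=I_r$. Let $S_i$ be the set of positions that Top-$k$ keeps in $Q^\top\bar G_i$, and define the convex quadratic forms
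$$\psi_\alpha(x)=\sum_i\sum_{\beta:(\alpha,\beta)\in S_i}(x^\top G_i)_\beta^2 .$$
Thus $\tau:=\tau_k(Q^\top\bar G)=\sum_\alpha\psi_\alpha(q_\alpha)$.

Draw $\alpha_1,\dots,\alpha_r$ independently with $\Pr(\alpha_j=\alpha)=\|q_\alpha\|^2/r$. Write $\hat q_\alpha=q_\alpha/\|q_\alpha\|$ and $u_j=\hat q_{\alpha_j}$. Set $B_0=I$ and $B_j=B_{j-1}(I-u_ju_j^\top)$. Let $y_j=B_{j-1}u_j$ if $\alpha_j$ has not been drawn before, and $y_j=0$ otherwise. Then
$$y_jy_j^\top\preceq B_{j-1}B_{j-1}^\top-B_jB_j^\top,$$
so $Y=[y_1,\dots,y_r]$ satisfies $\|Y\|_{\rm op}\le1$. Its nonzero columns have distinct labels, and therefore $\tau_k(Y^\top G)\ge\sum_j\psi_{\alpha_j}(y_j)$.

For $q_\alpha\ne0$,
$$\mathbb E\big[\mathbf 1_{\alpha_1\ne\alpha}(I-u_1u_1^\top)\big]=\Big(1-\frac1r\Big)I-\frac{\|q_\alpha\|^2}r\,(I-\hat q_\alpha\hat q_\alpha^\top).$$
This matrix has eigenvector $\hat q_\alpha$ with eigenvalue $1-1/r$. By independence, $\mathbb E[y_j\mid\alpha_j=\alpha]=(1-1/r)^{j-1}\hat q_\alpha$. Jensen's inequality now gives
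$$\mathbb E\,\tau_k(Y^\top G)\ge\frac\tau r\sum_{j=1}^r\Big(1-\frac1r\Big)^{2(j-1)}\ge\frac{1-e^{-2}}2\,\tau\ge\frac25\tau .$$
By (F4) and the convexity of $\tau_k$, some orthogonal matrix does at least as well. ∎

**Lemma A.3.** *Let $b\le r\le s\le r^3$, let $M\in\mathbb R^{r\times s}$ have rank at most $b$, and let $Q,P$ be independent Haar orthogonal matrices. With $\theta=k/(rs)$,*
$$\mathbb E\,\tau_k(Q^\top MP)\gtrsim\omega(\theta)\|M\|^2 .$$

*Proof.* We may assume $\|M\|=1$ and $\theta<1$. Put $\ell=\log(e/\theta)$, so that $\ell\le4\log(er)\le4\log(es)$. We bound the two terms of $\omega$ separately.

Given $Q$, each row of $Q^\top MP$ has a fixed length and a uniform direction. If $k\ge r$, keep the $\lfloor k/r\rfloor$ largest entries of every row. By (F1), this retains $\gtrsim h(\theta)$ in expectation. If $k<r$, keep the largest entry in each of the $k$ longest rows. This retains $\gtrsim(k/r)h(1/s)=\theta\log(es)\gtrsim h(\theta)$.

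For the second term, write $M=\sigma xy^\top+M'$, where $\sigma xy^\top$ is the top singular component, so $\sigma^2\ge1/b$. The orthogonal matrix $2xx^\top-I$ maps $M$ to $\sigma xy^\top-M'$. By Haar invariance and convexity,
$$\mathbb E\,\tau_k(Q^\top MP)\ge\mathbb E\,\tau_k(uv^\top)/b,$$
where $u$ and $v$ are independent and uniform on their spheres. Whenever $k_1k_2\le k$, (F1) gives
$$\mathbb E\,\tau_k(uv^\top)\ge\mathbb E\,\tau_{k_1}(u)\,\mathbb E\,\tau_{k_2}(v)\gtrsim h(k_1/r)\,h(k_2/s).$$
If $r\sqrt\theta\ge1$, take $k_1=\lfloor r\sqrt\theta\rfloor$ and $k_2=\lfloor s\sqrt\theta\rfloor$, which yields $\gtrsim h(\sqrt\theta)^2$. Otherwise $k/s=r\theta<\sqrt\theta$. Taking $k_1=1$ and $k_2=k$ then yields $\theta\log(er)\log(es/k)\gtrsim\theta\ell^2\ge h(\sqrt\theta)^2$. ∎

**Balancing.** Under Assumption 4.1, let $(r,s)$ be admissible and put $r'=\max(r,\lceil s^{1/3}\rceil)$. Then $(r',s)$ is admissible, $s\le r'^3$, and
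$$r'+s\lambda(r',s)\le3\big(r+s\lambda(r,s)\big),\qquad \Phi(r',s)\le3\Phi(r,s). \tag{2}$$
Indeed, $\lambda(r,s)$ and $\omega(k/(rs))$ are nonincreasing in $r$. If $r'>r$, then $r<s^{1/3}$, so $s\lambda(r,s)\ge s/r\ge s^{1/3}\ge r'/2$.

### A.2. Proof of Theorem 4.2: Impossibility

Clearly $\rho_{\rm two}\le1$. If every $G_i$ has $b$ singular values equal to one and the rest zero, then all entries of $Q^\top G_iP$ have magnitude at most one. Hence $\rho_{\rm two}\le k/b$.

It remains to show that $\rho_{\rm two}\lesssim\Phi(r,s)$ for each admissible pair. By (2) we may assume $s\le r^3$. We may also assume $\theta=k/(rs)\le1$, since otherwise $\Phi\ge1$. Write $\ell=\log(e/\theta)$, $\kappa=k\min(1,N/s)$ and $\lambda=\lambda(r,s)$.

Let $Z_i\in\mathbb R^{r\times b}$ and $A_i\in\mathbb R^{s\times b}$ be independent clipped Gaussians. Put $G_i=Z_iA_i^\top$ and
$$f(Z,A)=\Big(\sum_i\tau_k(Z_iA_i^\top)\Big)^{1/2}.$$
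This is a seminorm in each argument, and $\sqrt{\tau_k(Q^\top GP)}=f(Q^\top Z,P^\top A)$.

**Step 1: a fixed basis.** An entry $\gamma$ of $G_i$ is a coordinate of $Z_ia$, where $a$ is a row of $A_i$. Given $a$, the vector $Z_ia$ is rotation invariant and has norm at most $\|a\|$. Moreover, $s\|a\|^2$ is bounded by a $\chi^2_b$ variable, whose $\nu$-th moment is at most $(b+2\nu)^\nu$. By (F1),
$$(\mathbb E\gamma^{2\nu})^{1/\nu}\le\frac{2\nu(b+2\nu)}{rs}.$$
Hölder's inequality gives $\tau_k(G_i)\le k^{1-1/\nu}(\sum\gamma^{2\nu})^{1/\nu}$, where the sum runs over all entries. Taking $\nu=\lceil\ell\rceil$, we obtain
$$\mathbb Ef(Z,A)^2\le N\theta^{1-1/\nu}\,2\nu(b+2\nu)\lesssim N\theta\ell(b+\ell)\lesssim Nb\,\omega(\theta). \tag{3}$$

**Step 2: regular left factors.** Call $Z_i$ *regular* if, for every $1\le j\le r$, each of its $j$-row submatrices has squared operator norm at most $C_0(b/r+h(j/r))$. Clipping does not increase these norms. Apply (F3) with $t^2=2j\log(er/j)+10\log r$, and take a union bound over $j$ and over the at most $(er/j)^j$ row sets. Since $\log r\le j\log(er/j)$, an absolute constant $C_0$ makes $Z_i$ regular except with probability $r^{-4}\le\theta$.

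Let $Z^\circ$ be $Z$ with its irregular blocks set to zero. Then
$$\mathbb E\|Z-Z^\circ\|^2\le Nb\,\theta\le Nb\,\omega(\theta). \tag{4}$$

**Step 3: optimizing $P$.** Condition on $Z$. For any $P\in O(s)$, let $k_{i\beta}$ be the number of entries that Top-$k$ keeps in column $\beta$ of $Z_i^\circ A_i^\top P$. Call $(i,\beta)$ *heavy* if $k_{i\beta}>\kappa$.

If $s\le N$, there are no heavy pairs. Otherwise $\sum k_{i\beta}\le Nk=s\kappa$, so there are at most $s$ of them. Each column has the form $Z_i^\circ a$ with $\|a\|\le1$. By regularity and the concavity of $h$, the heavy pairs contribute energy at most
$$C_0\sum_{\rm heavy}\big(b/r+h(k_{i\beta}/r)\big)\le C_0s\lambda .$$

For the other pairs, define a seminorm $g$ as follows. Let $g(A)^2$ be the sum over $i$ of the largest energy of $Z_i^\circ A_i^\top$ on a set of at most $k$ positions, with at most $\kappa$ in each column. Then $g(A)\le f(Z,A)$, and regularity gives $g\le\sqrt{C_0\lambda}\,\|\cdot\|$. We have shown that
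$$f(Z^\circ,P^\top A)\le g(P^\top A)+\sqrt{C_0s\lambda}.$$
Apply Lemma A.1 to $g$, average over $Z$, and use (3):
$$\mathbb E\max_Pf(Z^\circ,P^\top A)\lesssim\sqrt{Nb\,\omega(\theta)}+\sqrt{s\lambda}. \tag{5}$$

**Step 4: optimizing $Q$.** Given $A$, the function $F(Z)=\max_Pf(Z,P^\top A)$ is a seminorm. It is bounded by $\|Z\|$ because $\|A_i\|_{\rm op}\le1$. In particular, $F(Z)\le F(Z^\circ)+\|Z-Z^\circ\|$. Lemma A.1, (4) and (5) give
$$\mathbb E\max_{Q,P}\sqrt{\tau_k(Q^\top GP)}\le2\,\mathbb EF(Z)+4\sqrt r\lesssim\sqrt{Nb\,\Phi(r,s)}. \tag{6}$$

**Step 5: extracting an instance.** We always have $\|G\|^2\le Nb$, and (1) gives $\mathbb E\|G\|^2\ge Nb/16$. Thus $\mathbb E\|G\|\ge\sqrt{Nb}/16$. Comparing with (6), some nonzero realization has optimal retained fraction $\lesssim\Phi(r,s)$.

Pad this realization with zeros to size $n\times m$. Applying Lemma A.2 to the rows and then to the columns shows that the fraction grows by a factor of at most $25/4$. ∎

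### A.3. Proof of Theorem 4.2: Achievability

Let $\mathcal E$ be the largest expected retained energy among the candidates of Section 3. We show that $\mathcal E/N\gtrsim\Psi$.

**Stage 1.** By (C) and the rank bound, each step gives the picked piece an entry whose square is $\sigma^2=\|R_i\|_{\rm op}^2\ge1/(32b)$. No piece is picked more than $k$ times, so $\mathcal E\ge\sum\sigma^2\ge t/(32b)$. If at least $N/16$ pieces are exhausted, then $t\ge Nk/16$ and $\mathcal E/N\gtrsim k/b$, and we are done.

Otherwise the residual energy has dropped by more than $N/2$. A step with singular vectors $q,p$ reduces $\|R_j\|^2$ by at most $\|R_j^\top q\|^2+\|R_jp\|^2$. By the greedy choice, this is at most $2\sigma^2$ when $j$ is not exhausted. Each piece that is never exhausted thus loses at most $2\mathcal E$, and each exhausted piece loses at most one. Hence $N/2\le N/16+4N\mathcal E$, so $\mathcal E\ge1/10$ and
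$$r=\max(t,b)\le32\,b\,\mathcal E. \tag{7}$$
Also $\|G_i\|^2-\|R_i\|^2\le\|\Pi_UG_i\|^2+\|G_i\Pi_V\|^2$. After the possible transposition, this gives
$$\sum_i\|\Pi_UG_i\|^2\ge N/4. \tag{8}$$
If $r>Nk$, then (7) again gives $\mathcal E/N\gtrsim k/b$. So assume $r\le Nk$.

**Stage 2.** Fix $s\in[r,\min(m',Nk)]$, so that $1\le\kappa\le k$ and $s\kappa\le Nk$. Each step contributes expected energy $\gtrsim\lambda(r,s)/b$:

- In the first case, the new column of the picked piece has squared norm at least $1/(32b)$ inside $U$. By (F1), its $\lceil\kappa\rceil$ largest entries retain $\gtrsim h(\kappa/r)/b\ge\lambda/(2b)$ in expectation.
- In the second case, the picked piece gets one entry whose square is at least $1/(32r)\ge\lambda/(64b)$.

The quotas ensure that no piece uses more than $k$ entries. Both quotas are at least $k/(4\kappa)\ge s/(4N)$. Therefore, if the stage stops with residual energy at least $N/8$, it has taken at least $s/64$ steps, and
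$$\mathcal E\ge c\,s\lambda(r,s)/b \tag{9}$$
for an absolute constant $c>0$.

**Choice of $s$.** Put $K=\max(64,2/c)$. Let $s$ be the largest integer in $[r,\min(m',Nk)]$ with $s\lambda(r,s)\le Kb\mathcal E$. It exists by (7), since $\lambda\le2$. Thus
$$\frac{r+s\lambda(r,s)}{Nb}\lesssim\frac{\mathcal E}N. \tag{10}$$
If $s=Nk$, then $\lambda\ge b/r$ gives $\mathcal E/N\gtrsim k/r$. Since $\omega(\theta)\lesssim\sqrt\theta$, we have $\omega(k/(rs))\lesssim k/r$. Hence $\Phi(r,s)\lesssim\mathcal E/N$, and we are done.

**Stage 3.** Let $s<Nk$. We claim that the enlarged spaces satisfy $\sum_i\|\Pi_UG_i\Pi_V\|^2\ge N/8$. If $s=m'$, this follows from (8).

If $s<m'$, the maximality of $s$ and the fact that $\lambda$ is nonincreasing in $s$ give $s\lambda(r,s)>Kb\mathcal E/2$. This rules out (9). Stage 2 therefore stopped with residual energy below $N/8$, and the claim again follows from (8).

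Lemma A.3 now yields $\mathcal E\gtrsim N\omega(k/(r's))$. Together with (2) and (10), this gives $\Psi\le\Phi(r',s)\lesssim\mathcal E/N$. ∎

### A.4. Proofs of the Corollaries

*Proof of Corollary 4.3.* Put $\xi=Nk/b^2\le N^3$ and $\mu=\max(1,k/b)$. The table says that
$$N\Psi_0=\min(1,Nk/b)\ \text{ if }\xi\le1,\qquad N\Psi_0=\min\{\xi^{1/3},(\xi\mu)^{1/4}\}\ \text{ if }\xi\ge1 .$$
Define
$$D=\frac{Nk}{rs}+\frac rb+\frac sr+\frac{\min(rs,sk,Nk)}{rb}.$$
Then $\min(N,D)\le N\Phi(r,s)\lesssim D\log^2(2s)$. If $\xi\le1$, we have $D\ge1$ always and $D\le4$ at $r=s=b$, which settles this case.

Let $\xi\ge1$. Both $N$ and $Nk/b$ are at least $\xi^{1/3}$, so it suffices to estimate $D$. From $r\le bD$, $s\le rD$ and $Nk\le rsD$ we get $D^4\ge\xi$. According as the minimum in the last term of $D$ is $rs$, $sk$ or $Nk$, we also get $D^3\ge\xi$, $D^4\ge\xi k/b$ or $D^2\ge\xi$. In every case $D\ge N\Psi_0$.

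Conversely, $r=s=\lceil b\xi^{1/3}\rceil$ gives $D\lesssim\xi^{1/3}$. If $y=(\xi\mu)^{1/4}\le\xi^{1/3}$, then $\mu\le y$, and the pair $r=\lceil by\rceil$, $s=\lceil by^2/\mu\rceil$ gives $D\lesssim y$. Both pairs satisfy $b\le r\le s\le Nb$. ∎

*Proof of Corollary 4.4.* (1) Since $1/N\le\Psi\le1$, we may take $N$ large. Put $L=\log N$. For $s\le N$,
$$D:=N\Phi(r,s)\asymp\frac{N\log^2(ers)}{rs}+r+\frac{s\log(er)}r .$$
The pair $r=\lceil N^{1/4}L^{3/4}\rceil$, $s=\lceil\sqrt{NL}\rceil$ gives $D\lesssim N^{1/4}L^{3/4}$.

For the reverse bound, consider any admissible pair with $N\Phi(r,s)=D\le N^{1/3}$. Then $r\le D$, $s\le rD\le N$ and $rs\ge N/D$. It follows that $r^2\ge N^{1/3}$, so $\log r\gtrsim L$. Therefore $s\lesssim rD/L$ and $NL^2\lesssim rsD\lesssim D^4/L$, which gives $D\gtrsim N^{1/4}L^{3/4}$.

(2) The only admissible pair is $(n,n)$. Since $\log(en^2)\lesssim n$, we have $\Phi(n,n)\asymp h(k/n^2)+1/N$. The claim follows because $h(k/n^2)\lesssim\min(1,k/n)$. ∎

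### A.5. Proof of Theorem 4.5

We first show that
$$\rho_{\rm all}\asymp\min_{1\le s\le d}\{h(k/s)+s/N\}. \tag{11}$$

Normalize as in Section 3.1 and start from $V=\{0\}$. While the energy outside $V$ is at least $N/2$, some piece has a residual of squared norm at least $1/4$. Append that residual, normalized, to the basis of $V$. No piece is picked twice. If the process stops after $s$ steps, this basis retains energy at least $s/4$. By (F1), a Haar basis of $V$ retains $\gtrsim Nh(k/s)$ in expectation. The better of the two proves the lower bound in (11).

For the upper bound, let the $G_i$ be independent clipped Gaussians in $\mathbb R^{s\times1}$. Lemma A.1 and (F1) give
$$\mathbb E\max_{Q\in O(s)}\sqrt{\tau_k(Q^\top G)}\lesssim\sqrt{Nh(k/s)}+\sqrt s,$$
while (1) gives $\mathbb E\|G\|\ge\sqrt N/4$. Choose a realization as in Step 5 of Appendix A.2, and pad it to dimension $d$ using Lemma A.2. This proves (11).

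If $k\ge N$, the minimum in (11) is of order one, as claimed. If $k<N$, put $y=\sqrt{h(k/N)}\ge k/N$. Direct substitution gives $y/2\le h(k/(Ny))\le y$. Considering $s\le Ny$ and $s\ge Ny$ separately shows that the minimum is at least $\max\{y/2,h(k/d)\}$. The choice $s=\min(d,\lceil Ny\rceil)$ attains this order. ∎

### A.6. Proof of Theorem 4.6

Normalize $\|G\|=1$ and put $B_T^2=\frac1T\sum_{t=1}^T\|e^t\|^2$. Both compressors satisfy $\langle\mathcal C(v),v\rangle=\|\mathcal C(v)\|^2$. Hence
$$\|c^t\|^2=\|e^t\|^2-\|e^{t+1}\|^2+2\langle e^t,G\rangle+1,$$
and summing gives $\sum_{t<T}\|c^t\|^2\le T(1+2B_T)$.

Each $\varphi_tc_i^t$ is $k$-sparse, so $\langle G,c^t\rangle\le\sqrt{\tau_k(\varphi_tG)}\,\|c^t\|\le\sqrt\rho\,\|c^t\|$. Also $\sum_{t<T}c^t=TG-e^T$ and $\|e^T\|\le\sqrt TB_T$. Taking the inner product with $G$ and applying Cauchy–Schwarz gives
$$1-B_T/\sqrt T\le\sqrt{\rho(1+2B_T)}.$$
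If $B=\liminf B_T$ is finite, this yields $1\le\rho(1+2B)$, which is the first claim.

For the converse, choose $\varphi_t$ optimally for the tuple $G^t+e^t$. Then $\|e^{t+1}\|\le(1-\rho_*/2)(\|e^t\|+\|G^t\|)$, and the bound follows by induction. ∎

### A.7. Proof of Proposition 6.1

Both covariances have rank at most $Nb$. In their eigenbases, all updates are thus supported on one $Nb\times Nb$ block, which gives the lower bound.

For the upper bound, let $H_j$ be a $j\times j$ orthogonal matrix whose squared entries are at most $2/j$, such as the normalized Hartley matrix. Let $\Delta$ be an $Nb\times Nb$ diagonal matrix with distinct entries in $[1,1+\varepsilon]$. Set
$$[Z_1,\dots,Z_N]=\Delta(H_N\otimes H_b),\qquad[A_1,\dots,A_N]=\Delta(H_N\otimes I_b),$$
and pad with zero rows. Both covariances equal $\Delta^2$ on this block. The eigenbasis mapping therefore only permutes the nonzero entries and changes their signs.

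If $x_i$ is column $i$ of $H_N$, then $G_i=\Delta(x_ix_i^\top\otimes H_b)\Delta$. Its energy is at least $b$, and each squared entry is at most $8(1+\varepsilon)^4/(N^2b)$. The retained fraction is thus at most $8(1+\varepsilon)^4k/(Nb)^2$. Letting $\varepsilon\to0$ completes the proof. ∎
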